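# The Order of Multivariate Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many examples a fixed loss function must see at once if minimizing its average is to maximize a multivariate performance measure over every hypothesis space. We call this number the order of the measure. The loss may be non-convex and unbounded, and it need not approximate the measure. On $n$ examples with $p\le n/2$ positives, we show that the $F_1$-score has order
$$\Theta\big(\min\{p,\ \sqrt{p\log n},\ \sqrt{n/p}\,\log n\}\big)$$
and that the Precision/Recall Breakeven Point has order $\Theta(p)$. We also determine the order when a sufficiently small suboptimality $\epsilon$ is tolerated. The bounds match up to constant factors, except in one regime of the breakeven point, where they match up to a constant in the exponent.

## 1. Introduction

A classifier for a rare class is usually judged by its $F_1$-score or its Precision/Recall Breakeven Point (PRBEP), but trained on an average of losses over single examples or small batches. Joachims (2005) motivated the multivariate SVM by the lack of any known decomposition of such measures into per-example losses. That method uses one loss of all $n$ examples. The same paper treats ROCArea, however, as a sum over pairs, so there is room between one example and all of them. Would triples do for the $F_1$-score? If not, how far can the number $n$ be reduced?

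Three lines of work bear on this question. The first evaluates a multivariate loss on mini-batches. Kar et al. (2014) analyze this for structural surrogates, with error terms of roughly $k^{-1/2}$ for batches of size $k$. Levy et al. (2020) show that this is the worst-case bias of the batch estimate of conditional value at risk. These results concern particular batch losses and do not exclude better ones. The second line uses per-example costs that are searched for or updated during training (e.g. Parambath et al., 2014; Eban et al., 2017). The right costs depend on the hypothesis space, so this gives no fixed decomposition. The third line studies what sums of $k$-wise terms can express. It includes the order of predicates (Minsky & Papert, 1969), approximate degree (Paturi, 1992; Nayak & Wu, 1999), and losses of several observations (Casalaina-Martin et al., 2017). Approximate degree comes closest, but a training objective only has to prefer the better of two rules. We will see that this can be far easier than approximating their performance.

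In this paper, we give upper and lower bounds on the smallest number of examples per term for which an objective has this preference property. We are not aware of earlier lower bounds on this number that grow with $n$ or $1/\epsilon$. Table 1 shows two special cases of the results.

*Table 1. Order of the measures for $p\le n/2$ positives and $\rho=p/n$. In the last column, $\epsilon>0$ is below an absolute constant and $n\to\infty$ with $\rho$ and $\epsilon$ fixed.*

| Measure | Exact optimization | Tolerance $\epsilon$ |
|---|---|---|
| Error rate | $1$ | $1$ |
| ROCArea | $\le 2$ | $\le 2$ |
| $F_1$ | $\Theta(\min\{p,\sqrt{p\log n},\sqrt{n/p}\log n\})$ | $\Theta\big(\log(2+\rho/\epsilon)/\sqrt{\rho+\epsilon}\big)$ |
| PRBEP | $\Theta(p)$ | $\Theta\big(\min\{1/(\epsilon\sqrt\rho),\ (2+\log\frac1\rho)^{\Theta(1/\epsilon)}\}\big)$ |

The two non-linear measures behave very differently. On balanced data, exact optimization of PRBEP requires terms that see a constant fraction of the sample, so the fully multivariate loss can be improved by at most a constant factor. For the $F_1$-score on the same data, $\Theta(\log n)$ examples are necessary and sufficient. Its order is largest at an intermediate imbalance, $p\approx\sqrt{n\log n}$, where it is $\Theta(n^{1/4}\log^{3/4}n)$.

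## 2. Decomposable Risks

Fix the labels of $n$ examples, of which $p$ are positive, with $1\le p\le n/2$. Write $\rho=p/n$. A prediction is a score vector $\mathbf s\in\mathbb R^n$. For the $F_1$-score, example $i$ is classified as positive if $s_i>0$. For PRBEP, the scores are distinct, and the measure is the fraction of positives among the $p$ highest scores. This equals both precision and recall at cutoff $p$. Logarithms are natural, and all implied constants are absolute.

A *risk of order $k$* is a function
$$R(\mathbf s)=\sum_{I\subseteq\{1,\dots,n\},\ |I|\le k}\delta_I\big((s_i)_{i\in I}\big).$$
The $\delta_I$ are arbitrary real functions, and may depend on $n$ and on all the labels. The expected value of any batch loss has this form, provided that batches have size at most $k$ and are drawn independently of the scores.

**Definition 1.** *Let $0\le\epsilon<1$. A risk $R$ is $\epsilon$-faithful to a measure $M$ if*
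$$M(\mathbf s)>M(\mathbf s')+\epsilon\quad\Longrightarrow\quad R(\mathbf s)<R(\mathbf s').$$
*The smallest order of such a risk is denoted by $\mathrm{ord}_\epsilon(M)$.*

Equivalently, in every finite set of predictions, every minimizer of $R$ is within $\epsilon$ of the best performance in that set.

Our lower bounds start from the symmetrization argument of Minsky and Papert (1969).

**Lemma 1.** *Suppose that each example is assigned one of finitely many levels, and that its score is determined by its index and its level. Draw the assignment uniformly, subject to prescribed numbers of positives and negatives on each level. Then the expectation of a risk of order $k$ is a polynomial of degree at most $k$ in these numbers.*

*Proof.* The probability that the examples in $I$ receive specified levels is a product of falling factorials of the prescribed numbers, of total degree $|I|$, divided by a quantity that does not depend on them. □

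We use two published results on polynomials.

**Fact 1** (Coppersmith & Rivlin, 1992). *There is a constant $A\ge1$ with the following property. If $P$ has degree at most $k\le N$ and $|P|\le1$ on $\{0,\dots,N\}$, then $|P|\le Ae^{Ak^2/N}$ on $[0,N]$.*

A complex number $\theta$ within distance $x$ of $[0,N]$ satisfies $|\theta|+|\theta-N|\le N+2x\le N\cosh(2\sqrt{x/N})$. Bernstein's classical bound for polynomials on ellipses therefore extends Fact 1 to
$$|P(\theta)|\le A\exp\big(Ak^2/N+2k\sqrt{x/N}\big).\tag{1}$$
For real $\theta$, this combination was used by Buhrman et al. (1999).

**Fact 2** (Nayak & Wu, 1999, after affine rescaling). *Let the values of $P$ on $\{0,\dots,N\}$ lie in an interval of length $W>0$. If $|P(t)-P(t')|\ge W/9$ for integers $0\le t<t'\le N$, then*
$$\deg P=\Omega\left(\sqrt{\frac N{t'-t}}+\frac{\sqrt{\min\{t(N-t),\,t'(N-t')\}}}{t'-t}\right).$$

Fact 2 shows that *approximating* $F_1$ or PRBEP within $1/10$ requires order $\Omega(\sqrt{n/p})$. To see this, start from a perfect prediction and move negatives to the top: both measures drop by at least $1/3$ after $p$ of the $n-p$ moves. In contrast, we will construct faithful risks for fixed $\epsilon$ whose order is constant for $F_1$ and polylogarithmic in $n/p$ for PRBEP. A faithful risk may distort the scale of the measure arbitrarily, and a lower bound has to handle every such distortion.

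## 3. The $F_1$-Score

Let $a$ be the number of true positives and $b$ the number of false positives, and put $m=p+b$. All integer pairs with $0\le a\le p\le m\le n$ occur. In terms of the Jaccard index $J=a/m$,
$$F_1=\frac{2J}{1+J},\qquad \frac12\le\frac{dF_1}{dJ}\le2.$$
Define
$$\bar\epsilon=\epsilon+n^{-2},\qquad L=\log\Big(2+\frac{\rho+1/p}{\bar\epsilon}\Big),\qquad K=\min\Big\{p,\ \sqrt{pL},\ \frac L{\sqrt{\rho+\epsilon}}\Big\}.$$
We show that the order is $\Theta(K)$ for all sufficiently small $\epsilon$. For $\epsilon=0$ we have $L=\Theta(\log n)$, which gives the formula in the abstract.

### 3.1. Construction

The risks below approximate the reciprocal of a shifted Jaccard index.

**Theorem 1.** *For $0\le\epsilon<1$, $\mathrm{ord}_\epsilon(F_1)=O(K)$.*

*Proof.* Let $\mu=\bar\epsilon p/16$ and $\tau\in\{0,\rho\}$, and put $x=a+\tau m+\mu\in[\mu,3p]$. Suppose that $\eta$ is a polynomial with
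$$\eta(0)=1,\qquad x|\eta(x)|\le\mu/2\ \text{ for all attainable }x.\tag{2}$$
Then $R=m(1-\eta(x))/x$ is a polynomial of degree at most $\deg\eta$ in $a$ and $b$. Since $a$ and $b$ are sums over single examples, $R$ has order $\deg\eta$. Condition (2) implies $|\eta(x)|\le1/2$. Hence $R>0$ and
$$\Big|\frac1R-\tau-J\Big|=\Big|\frac\mu m+\frac xm\cdot\frac{\eta(x)}{1-\eta(x)}\Big|\le\frac{2\mu}p=\frac{\bar\epsilon}8.$$
If two $F_1$-scores differ by more than $\epsilon$, their Jaccard indices differ by more than $\epsilon/2$ and by at least $n^{-2}$, hence by more than $\bar\epsilon/3$. So $R$ is $\epsilon$-faithful.

To satisfy (2), we use the Fejér kernel. For $0<x_0\le3p$, let $d=\lceil\sqrt{3ep/x_0}\rceil$ and define
$$\phi_{x_0}(3p\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2.$$
This is a polynomial of degree $d-1=O(\sqrt{p/x_0})$. It satisfies $\phi_{x_0}(0)=1$ and $0\le\phi_{x_0}(x)\le x_0/(ex)$ on $(0,3p]$. There are three choices of $\eta$.

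(i) Take $\tau=0$ and $\eta=\phi_\mu$. The degree is $O(\bar\epsilon^{-1/2})$, which is $O(\sqrt p)$ if $\mu\ge1$.

(ii) Take $\tau=\rho$ and $\eta=\phi_{\rho p}^{\,r}$ with $r=\lceil\log(2+32\rho/\bar\epsilon)\rceil$. Since $x\ge\rho p$, we have $x\eta(x)\le\rho pe^{-r}\le\mu/2$. The degree is $O(L/\sqrt\rho)$.

(iii) If $\mu<1$, take $\tau=0$, so that $x\in\mu+\{0,\dots,p\}$. Choose a positive integer $t=O(L)$ with $t^2e^{-t}\le\mu^2/2$. If $t\le p$, we place zeros on the first grid points, as in Kahn et al. (1996):
$$\eta(x)=\phi_t(x)^{2t}\prod_{i=0}^{t-1}\Big(1-\frac x{i+\mu}\Big).$$
At the remaining grid points, $x>t$ and the product has absolute value at most $x^t/(\mu(t-1)!)\le(t/\mu)(ex/t)^t$. Thus $x|\eta(x)|\le t^2e^{-t}/\mu\le\mu/2$, and the degree is $O(\sqrt{pt})$. If $t>p$, use only the product, taken over $i=0,\dots,p$. It vanishes on the whole grid. In both cases the degree is $O(\min\{p,\sqrt{pL}\})$.

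Choices (i) and (ii) give $O(L/\sqrt{\rho+\epsilon})$. Choices (i) and (iii) give $O(\min\{p,\sqrt{pL}\})$. □

### 3.2. Lower Bound

The level sets of $F_1$ are rays in the $(a,m)$-plane. They meet at the origin, which corresponds to no prediction, but a polynomial must still take a single value there. For a polynomial of low degree, this forces geometric growth from ray to ray. A line passing close to the origin then limits that growth.

**Lemma 2.** *Let $G\ge2$, $i_0\ge2$ and $I$ be integers, with $i_0$ even and $3i_0/2\le9I/10$. Let $P(i,w)$ have degree at most $k\le I/10$. Suppose that on the integer points with $i_0\le i\le I$ and $|w|\le(3G+1)i$,*
$$w/i\ge w'/i'+1\quad\Longrightarrow\quad P(i,w)>P(i',w').$$
*Then $\log G=O\big(1+k^2/I+k\sqrt{i_0/I}\big)$.*

*Proof.* Put $i_1=3i_0/2$ and $E=A\exp(10Ak^2/I+8k\sqrt{i_0/I})$. By (1), a polynomial of degree at most $k$ that is bounded by 1 on $\{i_1,\dots,I\}$ is bounded by $E$ on $[0,i_1]$.

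Subtract a constant so that $P(0,0)=0$. The numbers $\psi_\ell=P(I,\ell I)$ are strictly increasing for $|\ell|\le3G+1$. Replacing $P(i,w)$ by $-P(i,-w)$ if necessary, we may assume $\psi_0\ge0$.

For $1\le\ell\le3G$, the polynomial $i\mapsto P(i,\ell i)$ lies between $\psi_{\ell-1}$ and $\psi_{\ell+1}$ on $\{i_1,\dots,I\}$. Subtracting $\psi_\ell$ and extrapolating to $i=0$ gives $\psi_\ell\le E(\psi_{\ell+1}-\psi_{\ell-1})$. Therefore
$$\psi_{\ell+1}\ge(1+1/E)\,\psi_{\ell-1}.\tag{3}$$

Now restrict $P$ to the line $w=i+3Gi_0$. On $\{i_1,\dots,I\}$ we have $1\le w/i\le2G+1$, so $0<P<\psi_{2G+2}$. At $i=i_0$ we have $w/i=3G+1$, so $P>\psi_{3G}$. Extrapolation gives $\psi_{3G}<E\psi_{2G+2}$. With (3), this yields
$$(1+1/E)^{(G-3)/2}<E.$$
Since $\log(1+1/E)\ge1/(2E)$, it follows that $G\le7E^2$. □

The next lemma places this configuration among the contingency tables.

**Lemma 3.** *There is a constant $D_0$ such that, if $D=\rho/\bar\epsilon\ge D_0$, then*
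$$\mathrm{ord}_\epsilon(F_1)=\Omega\big(\min\{p,\ \sqrt{p\log D},\ \rho^{-1/2}\log D\}\big).$$
*This holds even if faithfulness is required only among predictions in $\{-1,+1\}^n$ with $J\ge\rho$.*

*Proof.* Let $R$ be faithful and have order $k\ge1$. Lemma 1 gives a polynomial $Q(a,m)$ of degree at most $k$. Since $F_1$ depends only on $(a,m)$, $Q$ inherits the strict inequalities of Definition 1.

Note that $D\le n^2$, so $n$ is large. Set
$$G=\lfloor D^{1/8}\rfloor\le n^{1/4},\quad\alpha=\lceil200G\rho\rceil,\quad j=\lfloor\alpha/\rho\rfloor,\quad g=\Big\lfloor\frac j{100G}\Big\rfloor,\quad I=\lfloor p/\alpha\rfloor.$$
Then $j\ge200G$ and $g\ge j/(200G)$. We claim that
$$k=\Omega\big(\min\{I,\ \sqrt{I\log D},\ \rho^{-1/2}\log D\}\big).\tag{4}$$
This is immediate unless $I\ge60$ and $k\le I/10$, so assume both.

Let $i_0$ be the smallest even integer that is at least $\rho p/(0.9\alpha)$. Then $i_0\le\frac{10}9\rho(I+1)+2$. This gives $3i_0/2\le9I/10$ and $i_0/I=O(\rho+1/I)$. Map each integer point of Lemma 2 to
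$$a=i\alpha,\qquad m=i\big(j-(3G+1)g\big)+gw.$$
We have $0.9\alpha/\rho\le0.92j\le m/i\le j\le\alpha/\rho$. Hence $a\le p\le m\le n$ and $J\ge\rho$.

Increasing $w/i$ by at least 1 increases $m/i$ by at least $g$. This lowers $J$ by at least $\alpha g/j^2\ge\rho/(200G)$, and so lowers $F_1$ by at least $\rho/(400G)>\epsilon$. Lemma 2 therefore applies to $Q$ in the coordinates $(i,w)$. Using $k/\sqrt I\le1+k^2/I$, we obtain
$$\log D=O(1+k^2/I+k\sqrt\rho).$$
For large $D_0$, this proves (4).

If $\alpha=1$, then $I=p$ and we are done. Otherwise $1/\rho<200G$ and $\alpha\le400G\rho$. In that case $I=\Omega(n^{3/4})$, while $\rho^{-1/2}\log D=O(n^{1/8}\log n)$. So (4) gives $k=\Omega(\rho^{-1/2}\log D)$. □

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that $\mathrm{ord}_\epsilon(F_1)=\Omega(K)$ for $0\le\epsilon\le\epsilon_0$.*

*Proof.* The order is at least 1 and $K\le p$, so we may assume that $p$ exceeds a large constant. For any $2p\le n'\le n$, we can fix the scores of $n-n'$ negatives at $-1$ and apply Lemma 3 to the remaining examples. Its parameters become $\rho'=p/n'$ and $D'=\rho'/(\epsilon+n'^{-2})$. Let $L_0$ be a sufficiently large constant.

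Suppose first that $L\le L_0$. Take $n'=\min\{n,\lfloor p/(2D_0\epsilon)\rfloor\}$, read as $n$ if $\epsilon=0$. This is at least $2p$ when $\epsilon_0\le1/(4D_0)$. Then $D'\ge D_0$ and $\rho'=O(\rho+\epsilon)$. Lemma 3 gives $\Omega(\min\{\sqrt p,(\rho+\epsilon)^{-1/2}\})=\Omega(K)$.

Suppose next that $L>L_0$ and $n\le p^2$. Take $n'=n$. Since $\rho\ge1/p$, we have $D'\ge(e^L-2)/2$, and Lemma 3 gives $\Omega(K)$.

Finally, suppose that $L>L_0$ and $n>p^2$, so that $1/(p\bar\epsilon)\ge(e^L-2)/2$. Take $n'=\max\{p^2,\lceil\bar\epsilon^{-1/2}\rceil\}\le n$. Then
$$\rho'\le\frac1p,\qquad D'\ge\min\Big\{\frac1{2p\bar\epsilon},\ \frac p{4\sqrt{\bar\epsilon}}\Big\}\ge e^{L/4}.$$
Lemma 3 gives $\Omega(\min\{p,\sqrt{pL}\})=\Omega(K)$. □

For losses of the predicted labels, the failure already occurs for linear rules with two features.

**Corollary 1.** *There is a constant $c>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $R$ be a risk of order less than $cK$ that depends only on the predicted labels. Then there are $\mathbf x_1,\dots,\mathbf x_n\in\{-1,+1\}^2$ such that, among the rules $\mathrm{sign}(\mathbf w^T\mathbf x)$ with no example on the hyperplane, some minimizer of $R$ has an $F_1$-score more than $\epsilon$ below the best.*

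*Proof.* The lower bound uses only predictions with $J\ge\rho$. So there are two such label vectors $\mathbf y',\mathbf y''$ with $F_1(\mathbf y')>F_1(\mathbf y'')+\epsilon$ and $R(\mathbf y')\ge R(\mathbf y'')$. Put $\mathbf x_i=(y_i',y_i'')$. The available predictions are $\pm\mathbf y'$ and $\pm\mathbf y''$, and some minimizer differs from $\mathbf y'$. Negating a prediction with $a\ge\rho m$ gives Jaccard index $(p-a)/(n-m+p)<\rho$. Hence that minimizer is no better than $\mathbf y''$. □

The largest orders come from comparing weak classifiers, but no constant order suffices for good ones either. Lemma 3 with $n'=2p$ gives the bound $\Omega(\log\min\{p,1/\epsilon\})$ using only predictions with $F_1\ge2/3$.

## 4. The Precision/Recall Breakeven Point

Let $z=p(1-\mathrm{PRBEP})$. This is the number of negatives inside the top $p$, and also the number of positives outside it. We will use the equivalence
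$$z\ge t\quad\Longleftrightarrow\quad\text{some $t$ negatives all rank above some $t$ positives.}\tag{5}$$
The forward direction is immediate. For the converse, either all $t$ negatives are inside the top $p$, or all $t$ positives are outside it.

Put $\lambda=2+\log(n/p)$ and
$$K_\gamma=\min\big\{p,\ \epsilon^{-1}\sqrt{n/p},\ \lambda^{\gamma/\epsilon}\big\},$$
with $K_\gamma=p$ when $\epsilon=0$.

### 4.1. Construction

**Theorem 3.** *There is a constant $C$ such that $\mathrm{ord}_\epsilon(\mathrm{PRBEP})\le CK_C$ for $0\le\epsilon<1$.*

*Proof.* We treat the three terms separately.

*First term.* Let $N_t$ count the choices of $t$ negatives and $t$ positives as in (5). Take $R=\sum_{t=1}^p2^{(n+1)t}N_t$, which has order $2p$. It vanishes if $z=0$. Otherwise $\sum_tN_t\le2^n$ gives $2^{(n+1)z}\le R<2^{(n+1)(z+1)}$. So $R$ is $0$-faithful.

*Second term.* By the first construction, we may assume that $\epsilon p$ exceeds a large constant. Write a rank as $r=n\sin^2(\vartheta_r/2)$ with $\vartheta_r\in[0,\pi]$. Convolve the indicator of $|\vartheta|\le\vartheta_p$ with the Jackson kernel, which is proportional to $(\sin(d\vartheta/2)/\sin(\vartheta/2))^4$. The result is a polynomial $w(r)$ of degree less than $2d$.

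The kernel has mass $O((dx)^{-3})$ outside $[-x,x]$, and
$$|\vartheta_r-\vartheta_p|\ge\frac{2|\sqrt r-\sqrt p|}{\sqrt n}\ge\frac{2\min\{|r-p|,p\}}{3\sqrt{np}}.$$
Put $u=\sqrt{np}/d$. Then $w(r)$ differs from the indicator of $r\le p$ by at most 1, and by $O(u^3/\min\{|r-p|,p\}^3)$. For $u\le p$, these errors sum to $O(1+u)$ over any $p$ distinct ranks. A choice of $d=O(\epsilon^{-1}\sqrt{n/p})$ makes this sum at most $\epsilon p/2$.

Hence $R=-\sum_{i\text{ positive}}w(r_i)$ is $\epsilon$-faithful, where $r_i$ is the rank of example $i$. Since $r_i$ is a sum of comparisons that all involve $i$, the order is at most $2d$.

*Third term.* If $1/\epsilon>\lambda$, then $\lambda^{3/\epsilon}\ge\epsilon^{-1}\sqrt{n/p}$ and the second bound suffices. So assume $1/\epsilon\le\lambda$.

For a positive example $i$, let $pu_i$ be the number of negatives above it, and let $pv_i$ be the number of positives at or below it. By (5), $z/p=\max_i\min\{u_i,v_i\}$. Put $H=\lceil3/\epsilon\rceil$, $B=nH/p$ and $T_0=H$. For $\ell=1,\dots,H$, define
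$$M_\ell=4HT_{\ell-1},\qquad d_\ell=\lceil H\log M_\ell\rceil,\qquad T_\ell=T_{\ell-1}+M_\ell B^{d_\ell}.$$
Let $f_\ell=\lceil2H^2d_\ell\log(eB)\rceil$, and let $w_\ell(v)$ be the probability that a $\mathrm{Binomial}(f_\ell,v)$ variable is at least $f_\ell(\ell-\frac12)/H$. This is a polynomial of degree at most $f_\ell$. By Hoeffding's inequality, it is at most $(eB)^{-d_\ell}$ for $v\le(\ell-1)/H$ and at least $1/2$ for $v\ge\ell/H$. Take
$$R=\sum_{\ell=1}^HM_\ell S_\ell,\qquad S_\ell=\frac1p\sum_{i\text{ positive}}\Big(\frac{Hu_i}\ell\Big)^{d_\ell}w_\ell(v_i).$$
We always have $0\le S_\ell\le B^{d_\ell}$.

If $z/p\le(\ell-1)/H$, then every positive has $u_i\le(\ell-1)/H$ or $v_i\le(\ell-1)/H$. In either case its summand is at most $e^{-d_\ell/H}\le1/M_\ell$. The same argument applies to all larger indices, so $R\le T_{\ell-1}$.

If $z/p\ge(\ell+1)/H$, then at least $p/H$ of the $z$ lowest positives have $u_i,v_i\ge\ell/H$. So $S_\ell\ge1/(2H)$ and $R\ge2T_{\ell-1}$.

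Two values of $z/p$ that differ by more than $3/H$ are separated in this way by some $\ell$. Hence $R$ is $\epsilon$-faithful. The recursion gives $\log M_{\ell+1}=O(H\log B)\log M_\ell$. The order is therefore at most $1+\max_\ell(d_\ell+f_\ell)=(H\log B)^{O(H)}=\lambda^{O(1/\epsilon)}$. □

### 4.2. Lower Bound

The last construction uses weights that grow doubly exponentially with the number of mistakes. We show that every risk that substantially improves on the first two constructions must grow in this way. The following lemma turns growth on a short interval into much larger growth farther out.

**Lemma 4.** *Let $q$ be a polynomial with $|q|\le1$ at the integers of $[0,p/4]$. For every integer $1\le r\le p/8$, every $x\in[0,p]$ and every $B\ge2$,*
$$|q(x)|\le e^{4r}+B^{-r}\max_{\theta\in\mathbb C,\ |\theta|=(B+1)p}|q(\theta)|.$$
*If $\deg q\le r$, the second term can be omitted.*

*Proof.* Interpolate $q$ at $0,\sigma,\dots,r\sigma$, where $\sigma=\lfloor p/(4r)\rfloor\ge p/(8r)$. By Lagrange's formula, the interpolant at $x$ has absolute value at most
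$$\sum_{j=0}^r\frac{(p/\sigma)^r}{j!\,(r-j)!}\le\frac{(16r)^r}{r!}\le e^{4r}.$$
With $\omega(\theta)=\prod_{j=0}^r(\theta-j\sigma)$, Hermite's formula gives the remainder as
$$\frac1{2\pi\mathrm i}\oint_{|\theta|=(B+1)p}\frac{\omega(x)\,q(\theta)}{\omega(\theta)(\theta-x)}\,d\theta.$$
Its absolute value is at most $(B+1)B^{-r-2}\le B^{-r}$ times the maximum of $|q|$ on the circle. □

**Theorem 4.** *There are constants $c,\epsilon_1>0$ such that $\mathrm{ord}_\epsilon(\mathrm{PRBEP})\ge cK_c$ for $0\le\epsilon\le\epsilon_1$.*

*Proof.* Let $R$ be $\epsilon$-faithful and have order $k\ge1$. Put
$$N=n-p,\qquad h=\lfloor\epsilon p\rfloor+1,\qquad H=\lfloor p/h\rfloor,\qquad\Lambda=k\sqrt{p/n}.$$
The claim is trivial for bounded $p$. By taking $\epsilon_1$ small, we may therefore assume that $H=\Theta(\min\{p,1/\epsilon\})$ exceeds a large constant. For a small constant $c_1$, we may also assume
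$$k\le c_1p,\qquad\Lambda\le c_1H,\tag{6}$$
since otherwise the claim already holds.

For integers $0\le z_1\le z_2\le p$ and $0\le\theta\le N$, consider rankings with five levels. From top to bottom they contain
$$p-z_2\text{ positives},\quad\theta\text{ negatives},\quad z_2-z_1\text{ positives},\quad N-\theta\text{ negatives},\quad z_1\text{ positives}.$$
Number the levels $5,\dots,1$, and give example $i$ the score "level plus $i/(2n)$". By (5),
$$z=\max\{z_1,\min\{\theta,z_2\}\}.$$
Lemma 1 gives a polynomial $Q(z_1,\theta,z_2)$ of degree at most $k$, which strictly increases whenever $z$ increases by at least $h$.

Let $\psi_\ell=Q(\ell h,0,\ell h)$ for $0\le\ell\le H$, and let $d_\ell=\psi_{\ell+1}-\psi_\ell>0$. These values serve as a scale, since every ranking of the above form satisfies
$$z\le(\ell-1)h\ \Rightarrow\ Q<\psi_\ell,\qquad z\ge(\ell+1)h\ \Rightarrow\ Q>\psi_\ell.\tag{7}$$
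Set $\ell_0=\lfloor H/2\rfloor$, $T=\lfloor H/10\rfloor$ and $\ell_1=\ell_0+2T+1$. For $\ell\ge\ell_0$, measure the growth of the scale by
$$g_\ell=\log\frac{\psi_\ell-\psi_1}{\psi_{\ell_0}-\psi_1}.$$

*Step 1: every central increment has a much larger neighbor.* Let $\ell_0-1-2T\le\ell\le\ell_0+2T$. We claim that $d_{\ell'}>2d_\ell$ for some $\ell'$ with $|\ell'-\ell|\le2$.

Suppose not. Take $z_1=(\ell-1)h$ and $z_2=(\ell+2)h$, both of which lie in $[p/4,3p/4]$. By (7), the values of $\theta\mapsto Q(z_1,\theta,z_2)$ on $\{0,\dots,N\}$ lie in $(\psi_{\ell-2},\psi_{\ell+3})$, an interval of length at most $9d_\ell$. The values at $\theta=z_1$ and $\theta=z_2$ differ by more than $d_\ell$. Fact 2 gives $k=\Omega(\sqrt{pn}/h)$, so $\Lambda=\Omega(H)$. This contradicts (6) for small $c_1$.

*Step 2: the scale grows at least exponentially.* For integers $\ell_0h\le\theta\le N$, (7) gives
$$|Q(0,\theta,\ell_0h)-\psi_{\ell_0}|\le d_{\ell_0-1}+d_{\ell_0}.$$
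At $\theta=0$, the left side exceeds $\psi_{\ell_0}-\psi_1$. We extrapolate by (1), using $N-\ell_0h\ge n/4$ and $k^2/n\le\Lambda$. This shows that one of $d_{\ell_0-1},d_{\ell_0}$ is at least $e^{-O(1+\Lambda)}(\psi_{\ell_0}-\psi_1)$.

Start at that index and apply Step 1 a total of $T$ times. We reach an increment that is $2^T$ times as large and has its index in $[1,\ell_1-1]$. Hence
$$g_{\ell_1}\ge T\log2-O(1+\Lambda)\ge H/20.$$
In particular, $g_\ell\ge5$ and $g_\ell/\Lambda\ge1/(20c_1)$ for all $\ell\ge\ell_1$.

*Step 3: the growth amplifies.* For $\ell_1\le\ell\le H-2$, let
$$q(\theta)=\frac{Q(2h,\theta,(\ell+1)h)-\psi_1}{\psi_{\ell_0}-\psi_1}.$$
By (7) and $(\ell_0-1)h\ge p/4$, this polynomial has three properties:

- $0<q<1$ at the integers of $[0,p/4]$;
- $q((\ell+1)h)>e^{g_\ell}$;
- $0<q<e^{g_{\ell+2}}$ on $\{0,\dots,N\}$.

Lemma 4 with $r=k$ gives
$$g_\ell\le4k.\tag{8}$$
Now apply Lemma 4 with $r=\lfloor g_\ell/5\rfloor$ and $B=(g_\ell/\Lambda)^2$. This is allowed, since $1\le r\le k$ by (8). By (1), the maximum of $|q|$ on the circle is at most
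$$\exp\big(g_{\ell+2}+O(1+\Lambda\sqrt B)\big)=\exp\big(g_{\ell+2}+O(g_\ell)\big).$$
Since $e^{g_\ell}-e^{4r}\ge1$ and $r\ge g_\ell/10$, we obtain, for small $c_1$,
$$g_{\ell+2}\ge2r\log(g_\ell/\Lambda)-O(g_\ell)\ge\frac{g_\ell}{10}\log(g_\ell/\Lambda).\tag{9}$$

*Step 4: iteration.* Put $x_j=g_{\ell_1+2j}/\Lambda$ for $0\le j\le T$, noting that $\ell_1+2T\le H-2$. For small $c_1$ we have $\log x_0\ge100$. Then (9) gives $x_{j+1}\ge x_j\sqrt{\log x_j}$, and so $\log x_j\ge\log x_0+j$. Using (8) and the last $\lceil T/2\rceil$ of these steps,
$$k\ge\frac{x_T}{x_0}\ge\big(\log x_0+\lfloor T/2\rfloor\big)^{T/4}.\tag{10}$$

If $T\ge2\sqrt\lambda$, the base in (10) is at least $\sqrt\lambda$. The same is true if $k\le(n/p)^{1/4}$, because $x_0\ge1/\Lambda$ then gives $\log x_0\ge\max\{100,(\lambda-2)/4\}$. In the remaining case, $k>e^{(\lambda-2)/4}$ and $(T/8)\log\lambda\le\lambda/4$. Thus in all cases
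$$k\ge\tfrac12\lambda^{T/8}.$$
If $1/\epsilon\le p$, this is $\frac12\lambda^{\Omega(1/\epsilon)}$. Otherwise it is at least $\frac12\,2^{\Omega(p)}=\Omega(p)$. □

## 5. Conclusions

This paper determined how far the loss of the whole sample, as used by the multivariate SVM, can be broken into smaller terms while preserving which rule is better. For the $F_1$-score, the bounds match up to constant factors for all $p\le n/2$ and all sufficiently small tolerances. For PRBEP, exact optimization needs order $\Theta(p)$, and the constant in the exponent of $\lambda^{\Theta(1/\epsilon)}$ remains open.

The lower bounds apply to fixed objectives. They do not restrict methods that adapt their costs during training or select batches by score. The constructions show that the bounds can be attained, but they are non-convex and can have very large coefficients, so we make no claim that they are efficient to train.

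## References

Buhrman, H., Cleve, R., de Wolf, R., & Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *Proc. FOCS*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., & Waggoner, B. (2017). Multi-observation elicitation. *Proc. COLT*.

Coppersmith, D., & Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, *23*, 970–983.

Eban, E., Schain, M., Mackey, A., Gordon, A., Saurous, R. A., & Elidan, G. (2017). Scalable learning of non-decomposable objectives. *Proc. AISTATS*.

Joachims, T. (2005). A support vector method for multivariate performance measures. *Proc. ICML*.

Kahn, J., Linial, N., & Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica*, *16*, 465–477.

Kar, P., Narasimhan, H., & Jain, P. (2014). Online and stochastic gradient methods for non-decomposable loss functions. *Proc. NIPS*.

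Levy, D., Carmon, Y., Duchi, J. C., & Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *Proc. NeurIPS*.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Nayak, A., & Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. *Proc. STOC*.

Parambath, S. P., Usunier, N., & Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. *Proc. NIPS*.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *Proc. STOC*.
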